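# Maximum cut and bisection width in random regular graphs with pinned vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zdeborová and Boettcher conjectured that the maximum cut and the bisection width of a random $r$-regular graph on $N$ vertices add up, asymptotically, to the number of edges. We ask whether this relation survives when a fraction $\theta$ of the vertices is assigned in advance to random sides. For every $r\ge3$ we prove that it fails for all sufficiently small $\theta>0$, by at least a constant times $\theta^2N$ edges, and that it holds for $\theta$ close to one. For cubic graphs and $0<\theta<1$ it holds if and only if $\theta\ge(3-\sqrt3)/6$. For large $r$ the change takes place at $1-\theta\sim\sqrt{\pi/2r}$. At $\theta=0$ we obtain one of the two conjectured inequalities and do not decide the other.

## 1. Introduction

The maximum cut $|MC|$ of a graph is the largest number of edges between the two sides of a partition of its vertices. The bisection width $|BW|$ is the smallest such number when the sides have equal size. Zdeborová and Boettcher [1] conjectured that in a random $r$-regular graph with $N$ vertices

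$$|MC|+|BW|=|E|+o(N). \tag{1}$$

Their argument rests on boundary conditions. On a tree, a gauge transformation turns one problem into the other and changes only the boundary spins. If those spins are symmetrically distributed, the change should be invisible.

This suggests putting symmetric boundary conditions into the graph itself. Independently of the graph and of each other, let each vertex be *pinned* to the side $+$ with probability $\theta/2$, pinned to the side $-$ with probability $\theta/2$, and *free* otherwise. Partitioning with such fixed vertices is a standard problem in circuit design [2]. Let $|MC|_\theta$ and $|BW|_\theta$ be the two optima among partitions that respect the pins, and put

$$D_\theta=|E|-|MC|_\theta-|BW|_\theta .$$

The graph is still regular, and on a tree the gauge transformation preserves the law of the pins. Is it still true that $D_\theta=o(N)$?

The answer depends on $\theta$. Write $p_n=2^{-n}\binom{n}{\lfloor n/2\rfloor}$. For $r\ge4$ define $\theta_r^-$ and $\theta_r^+$ by

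$$(1-\theta_r^-)(r-1)\,p_{r-1}=1,\qquad (1-\theta_r^+)(r-1)\,\mathbb E\,p_K=1,\quad K\sim{\rm Bin}(r-2,\theta_r^+). \tag{2}$$

The solutions are unique, because $p_n$ is nonincreasing. They satisfy $1/9\le\theta_r^-\le\theta_r^+<1$. For $r=3$ put

$$\theta_3^-=\theta_3^+=\frac{3-\sqrt3}{6}=0.2113\ldots$$

**Theorem.** *Fix $r\ge3$ and $0\le\theta<1$. For a uniformly random simple $r$-regular graph, the following hold with high probability as $N\to\infty$ through even values.*

1. *$D_\theta\ge-o(N)$.*
2. *If $0<\theta<\theta_r^-$, then $D_\theta\ge cN$ for a constant $c=c(r,\theta)>0$. For $\theta\le1/10$ one can take $c=c_r\theta^2$ with $c_r>0$.*
3. *If $\theta>\theta_r^+$, or if $r=3$ and $\theta=\theta_3^+$, then $D_\theta=o(N)$.*

*Moreover, $1-\theta_r^\pm\sim\sqrt{\pi/2r}$ as $r\to\infty$.*

So at every degree an arbitrarily small density of pins destroys the relation. If (1) is true, it is true at an isolated value of $\theta$. For cubic graphs the answer is complete for $\theta>0$: the relation holds exactly when the pins determine the ground states locally, in the sense of Section 4.4.

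## 2. Statistical physics formulation of the problems

Give each vertex a label $t_i\in\{-1,0,1\}$, with $t_i=0$ for a free vertex, and write $x=1-\theta$. Let $\Omega$ be the set of spin configurations $S$ with $S_i=t_i$ at pinned vertices. Let $\Omega_0\subset\Omega$ consist of those that minimize $|\sum_iS_i|$. With high probability these are exactly the admissible bisections. For couplings $J_{ij}=\pm1$ put

$$\mathcal H(S)=-\sum_{(ij)\in E}J_{ij}S_iS_j,\qquad U=-\min_\Omega\mathcal H,\qquad U_0=-\min_{\Omega_0}\mathcal H .$$

Then

$$2D_\theta=U_0(J\equiv1)-U(J\equiv-1). \tag{3}$$

A *ground state* is a minimizer over $\Omega$. A vertex is *soft* if it takes both values in ground states, and *frozen* otherwise. An edge is *violated* if $J_{ij}S_iS_j=-1$. We often use that all values of $\mathcal H$ have the same parity.

We interpolate through random couplings. Given the graph and the labels, let them be independent with

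$$\mathbb E J_{ij}=B(t_i,t_j)$$

for a symmetric function $B$. The constants $B=1,0,-1$ give the ferromagnet, the spin glass and the antiferromagnet. The key comparison model is

$$B_a(s,t)=a(s+t)-a^2st,\qquad 0\le a\le\frac1{4r}. \tag{4}$$

It satisfies $|B_a|\le1/5$. On the free vertices it is a spin glass, and their pinned neighbours push them slightly towards $+$.

It is convenient to leave some half-edges unmatched. Let $L=\lfloor\sqrt N\rfloor$, and let $R_1,R_2$ be independent and uniform on $\{1,\dots,L\}$. The *cavity graph* has $n=N-R_1$ vertices, each with $r$ half-edges, and a uniformly random partial matching with $m=rN/2-rL-R_2$ edges. At least $rL$ half-edges are unmatched. Let $u(B)$ and $u_0(B)$ be the means of $U$ and $U_0$ on this graph. It has three standard properties.

**(P1)** It can be obtained from the configuration model by deleting $O(L)$ vertices and edges. Changing one edge, coupling or label, or deleting one vertex, changes $U$ and $U_0$ by $O(1)$. (For $U_0$, the constraint is restored by boundedly many spin flips.) By Azuma's inequality, $U=u(B)+o(N)$ and $U_0=u_0(B)+o(N)$ with high probability in both models. The same holds for simple graphs, since the configuration model is simple with probability bounded away from zero [3].

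**(P2)** Deleting a random edge, or a random vertex without loops, leaves a uniform partial matching. The released half-edges form a uniform tuple of distinct unmatched half-edges. A bounded shift of $(n,m)$ changes its law by $O(1/L)$ in total variation, so the result is again a cavity graph up to an error $o(1)$.

**(P3)** The depth-$R$ neighbourhoods of boundedly many random unmatched half-edges are, with high probability, disjoint trees with branching number $r-1$ and independent labels.

Below, $o(\cdot)$ refers to $N\to\infty$ with $r$ and $\theta$ fixed, uniformly in $a$. Constants in $O(\cdot)$ depend only on $r$.

## 3. Previous results

Dembo, Montanari and Sen [4] proved (1) up to an error $o(\sqrt r)N$ as $r\to\infty$. Gheissari, Perkins and Yap [5] proved a positive-temperature version up to the reconstruction threshold. Aronow and Lopatto [6] showed that the maximum cut and the maximum bisection agree asymptotically at every fixed degree. We know of no earlier study of (1) with pinned vertices.

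Asymmetry between the two sides has been proposed before as an obstruction. It is the reason given in [1, 7] for the failure of (1) on Erdős–Rényi graphs. In [8], Csóka conjectures that minimum bisections are asymmetric even in regular graphs, and that the left side of (1) is smaller than $|E|$. Part 2 of the theorem proves this strict inequality in the presence of a small density of pins. Part 1 gives the weak inequality without pins.

Several of our tools are borrowed. Lemma 1 is an interpolation in the style of [9, 10]. It uses the partition of the vertices induced by the optimizers, as in [6, Lemma 3.1]. The choice (4) is the usual completion of the square for a Curie–Weiss interaction. The recursion of Section 4.4 is that of the zero-temperature cavity method [11]. The ground-state degeneracy used in Section 4.3 was observed numerically, without pins, in [12].

## 4. Theoretical arguments

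Part 2 will follow from the chain

$$u_0(1)\ \ge\ u_0(B_a)\ =\ u(B_a)\ \ge\ u(0)+2cN\ \ge\ u(-1)+2cN, \tag{5}$$

in which each step holds up to $o(N)$. The first and last steps are interpolations. The third says that a small bias lowers the energy. The second says that the magnetization created by this bias can be removed at no cost.

### 4.1 Comparing coupling laws

**Lemma 1.** *If $B(s,t)-B'(s,t)=w(s)w(t)$ for a real function $w$, then $u(B)\ge u(B')-O(\sqrt N)$ and $u_0(B)\ge u_0(B')-O(\sqrt N)$.*

*Proof.* Fix a graph and consider the minimizers over $\Omega$, or over $\Omega_0$ for the second claim. Write $i\sim j$ if $S_iS_j$ takes the same value in all minimizers. Let $K_{ij}$ be that value if $i\sim j$, and zero otherwise. Energy gaps are at least two, so adding an edge $(ij)$ with coupling $J$ changes $U$, respectively $U_0$, by

$$JK_{ij}+1-K_{ij}^2. \tag{6}$$

The relation $\sim$ is an equivalence. For any minimizer $S$ and any real vector $y$,

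$$\sum_{i,j}y_iy_jK_{ij}=\sum_{\text{classes }C}\Big(\sum_{i\in C}y_iS_i\Big)^2\ge0. \tag{7}$$

Order the edges at random and change their coupling laws from $B'$ to $B$ one at a time. Given the labels and all other edges and couplings, the current edge is a uniform pair of distinct half-edges among $\ell\ge L$ unmatched ones. By (6), the expected change is the average of $w(t_i)w(t_j)K_{ij}$ over such pairs. If equal half-edges were allowed, this average would be nonnegative by (7). Since $w^2\le2$, it is at least $-2/(\ell-1)$. Summing over the edges proves the lemma. ∎

The lemma applies to the pairs $(1,0)$ and $(0,-1)$. It also applies to $(1,B_a)$, because

$$1-B_a(s,t)=(1-as)(1-at).$$

For $B=0$, gauge invariance at the free vertices shows that a uniformly chosen ground state is uniform on $\Omega$. On average it lies within $O(\sqrt N)$ flips of $\Omega_0$, so $u_0(0)=u(0)+o(N)$. Therefore

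$$u(-1)\le u(0)+o(N)\le u_0(1)+o(N).$$

With (3) and (P1), this proves part 1.

### 4.2 The gain from a small bias

The response of a vertex to its neighbours may involve rearrangements of the whole graph. The next lemma bounds this response without any information about them.

We use Harper's vertex-isoperimetric theorem [13]. Order the subsets of $\{1,\dots,k\}$ by cardinality, and lexicographically within each cardinality. Among all families of a given size, an initial segment of this order has the smallest outer vertex boundary in the hypercube.

**Lemma 2.** *Let $f:\{\pm1\}^k\to\mathbb Z$ be odd, and suppose that it changes by at most $2$ when one coordinate is flipped. Then $\mathbb P(f\in\{0,1\})\ge p_{k+1}$ under the uniform measure.*

*Proof.* Since $p_{2j-1}=p_{2j}$, we may add a dummy coordinate when $k$ is even. So assume $k=2j-1$; we prove the bound $p_k$.

Let $\mathcal A=\{f\ge2\}$. Oddness gives $\mathbb P(f\ge0)\ge1/2$ and $\mathbb P(\mathcal A)\le1/2$. If $\mathbb P(\mathcal A)\le1/2-p_k$, the claim follows.

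Otherwise, the initial segment of size $|\mathcal A|$ consists of all sets with at most $j-2$ elements and a nonempty family $\mathcal C$ of $(j-1)$-sets. Its outer boundary contains all the other $(j-1)$-sets. It also contains at least $|\mathcal C|$ sets of size $j$, since the bipartite graph between the two middle levels is regular. By Harper's theorem, the outer boundary of $\mathcal A$ has measure at least $p_k$. On this boundary $f\in\{0,1\}$. ∎

Let $\theta>0$ and consider the model $B_a$. Choose a random vertex $v$, conditioned to be free and to have its first two half-edges joined to pinned vertices. Delete these two edges, and resample the other couplings at $v$ uniformly. Let $U_\pm$ be the maximum of $-\mathcal H$ subject to $S_v=\pm1$, and put

$$h=\tfrac12(U_+-U_-),\qquad \chi(a)=\mathbb P(h\in\{0,1\}).$$

The field $h$ is an integer. As a function of the at most $r-2$ remaining non-loop couplings at $v$, it is odd and changes by at most $2$ under one flip. Lemma 2 therefore gives

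$$\chi(a)\ge p_{r-1}. \tag{8}$$

**Lemma 3.** *For $\theta>0$,*

$$u(B_a)-u(0)=r\theta^2N\Big[\int_0^a s\,\big(x(r-1)\chi(s)-1\big)\,ds+O(a^4)\Big]+o(N).$$

*Proof.* An edge with two pinned ends contributes $J_{ij}t_it_j$ to $-\mathcal H$, with conditional mean $a(t_i+t_j)-a^2$. These edges contribute $-r\theta^2a^2N/2+o(N)$ in total.

Let $W(a)$ be the expected maximum of the remaining terms. Couplings between free vertices are symmetric. An edge from a free vertex $v$ to a pinned vertex $j$ contributes $gS_v$, where $g=J_{vj}t_j$ has mean $a$. To differentiate $W$, give each free vertex its own parameter $a_v$.

Fix $v$, the graph, the labels, and all couplings except those on the non-loop edges at $v$. Average the maximum over the couplings from $v$ to its free neighbours. Call the result $F(g_1,\dots,g_k)$, where the $g_i$ belong to the edges from $v$ to pinned vertices. A gauge transformation at $v$ shows that $F$ is even. In terms of its Fourier–Walsh coefficients,

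$$\mathbb E F=\sum_{|T|\text{ even}}\widehat F(T)\,a_v^{|T|}.$$

Here $|\widehat F(T)|\le1$ for $T\ne\emptyset$, since one flip changes $F$ by at most $2$.

Take $T=\{1,2\}$, and define $U_\pm$ and $h$ with these two edges deleted. The maximum is $\frac12(U_++U_-)+|h+g_1+g_2|$. With all signs at $v$ uniform,

$$\widehat F(T)=\tfrac14\mathbb E\big(|h+2|+|h-2|-2|h|\big)=\tfrac12\mathbb E(2-|h|)_+=\mathbb P(h\in\{0,1\}).$$

The last equality holds because $h$ is a symmetric integer variable.

At a free vertex, the expected number of pairs $T$ is $\binom r2\theta^2+o(1)$. The expected number of sets with $|T|\ge4$ is $O(\theta^4)+o(1)$. Summing the derivatives over $v$ gives

$$W'(a)=N\Big[2a\,x\binom r2\theta^2\chi(a)+O(a^3\theta^4)+o(1)\Big].$$

Integration proves the lemma. ∎

### 4.3 Restoring the balance

**Lemma 4.** *There is $a_0=a_0(r,\theta)>0$ such that $u_0(B_a)=u(B_a)+o(N)$ for $a\le a_0$. For $\theta\le1/2$, $a_0$ can be chosen to depend only on $r$.*

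*Proof.* A *zero mode* of a configuration is a free vertex, or a pair of adjacent free vertices, whose flip preserves the energy. We show that ground states have many zero modes, and then use them to remove the magnetization.

*Step 1: frustration.* For a fixed configuration, the edges are satisfied independently, each with probability at most $3/5$. Hence the probability that some configuration violates fewer than $\varphi m$ edges is at most

$$2^N\binom m{\lfloor\varphi m\rfloor}(3/5)^{(1-\varphi)m}.$$

We have $m\ge(3/2-o(1))N$ and $2(3/5)^{3/2}<1$. So the bound tends to zero for some absolute constant $\varphi>0$.

*Step 2: zero modes.* If $r$ is even, let $X$ be a random vertex. If $r$ is odd, let $X$ be the two ends of a random edge. At each vertex of $X$, group the half-edges into pairs, leaving out the chosen edge. This gives $q$ pairs, with $q=r/2$ or $q=r-1$. With high probability all these half-edges are matched outside $X$. Condition on this, and on the vertices of $X$ being free.

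Delete $X$ from the graph $G$, and replace each of the $q$ resulting two-edge paths by a single edge $e_l$. Give $e_l$ the product of the two couplings on its path. The new graph $G'$ is a uniform partial matching, and $(e_1,\dots,e_q)$ is a uniform tuple of its distinct edges. As in (P2), we may treat $G'$ as a cavity graph. The product couplings are independent and take each value with probability at least $2/5$. Thus the law of the couplings on $G'$ is at least $(2/5)^q$ times their law under $B_a$.

A path contributes to $-\mathcal H$ at most one more than the edge replacing it. If that edge is violated, the path contributes exactly one more, whichever spin its middle vertex has. Consequently

$$U(G)\le U(G')+q+\mathbf 1_{\{r\text{ odd}\}}.$$

Suppose that a ground state of $G'$ violates every $e_l$. It then has two extensions attaining this bound, and they differ by the flip of $X$. In that case every ground state of $G$ restricts to a ground state of $G'$, so $G$ has at most four times as many ground states as $G'$.

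It follows that the fraction of ground states of $G$ in which $X$ is a zero mode is at least half the fraction of ground states of $G'$ that violate every $e_l$. Under $B_a$, Step 1 shows that the latter fraction has mean at least $\varphi^q-o(1)$. Altogether, $X$ is a zero mode of a uniformly chosen ground state with probability at least

$$\tfrac12x^2(2\varphi/5)^q-o(1).$$

The degrees are bounded, so we can select a constant fraction of the zero modes greedily. We obtain $\kappa>0$, equal to $x^2$ times a constant depending on $r$, with the following property. With probability at least $\kappa$, a uniformly chosen ground state has $\kappa N$ disjoint zero modes with no edges between them. Any subfamily of them can be flipped at no cost.

*Step 3: their signs.* Let $S$ be a uniformly chosen ground state. Take independent uniform signs $\varepsilon_v$ at free vertices, and $\varepsilon_v=1$ at pinned ones. Put $\tilde J_{ij}=\varepsilon_iJ_{ij}\varepsilon_j$ and $\tilde S_i=\varepsilon_iS_i$.

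This transformation preserves the number of ground states and the zero modes. Given the graph, the labels, $\tilde J$ and $\tilde S$, the law of $\varepsilon$ is therefore proportional to

$$\prod_{v\text{ free}}\ \prod_{(vj)\in E,\ j\text{ pinned}}\big(1+a\,\varepsilon_v\tilde J_{vj}t_j\big).$$

So the free spins $S_v=\varepsilon_v\tilde S_v$ are conditionally independent, with means of absolute value at most $ra\le1/4$.

Choose the family of Step 2 as a function of the conditioning data. Each of its modes is entirely $+$ with probability at least $(3/8)^2>1/8$, and likewise entirely $-$. With high probability there are then at least $\kappa N/8$ modes of each kind, and

$$\Big|\sum_iS_i\Big|\le raN+o(N).$$

Take $a\le\kappa/(5r)$. Flipping modes of the majority sign changes $\sum_iS_i$ in steps of $2$ or $4$, and can change it by $\kappa N/4$ in total. We can thus reach $|\sum_iS_i|\le2$ at no cost. At most one more flip gives a configuration in $\Omega_0$.

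Hence $0\le U-U_0\le2r$ with probability at least $\kappa-o(1)$. The concentration in (P1) finishes the proof. ∎

**Proof of part 2 for $r\ge4$.** If $0<\theta<\theta_r^-$, then (8) gives

$$x(r-1)\chi(s)\ge x(r-1)p_{r-1}>1.$$

Fix $a>0$ small enough that Lemma 4 applies and that the integral in Lemma 3 exceeds twice the $O(a^4)$ term. Lemmas 1, 3 and 4 give (5) with $c>0$, and (3) and (P1) conclude.

For $\theta\le1/10$ we have $x(r-1)p_{r-1}\ge\frac9{10}\cdot\frac98>1$. Then $a$ can be chosen independently of $\theta$, which gives $c=c_r\theta^2$. ∎

### 4.4 When the pins determine the ground states locally

Consider the rooted tree with branching number $r-1$, independent labels and all couplings $+1$. Fix the spins at depth $R$. Assign to each vertex a *warning*: its common spin in the ground states of its subtree, or $0$ if it is soft there. Since energy gaps are at least two,

$$\omega_v=t_v\quad(v\text{ pinned}),\qquad \omega_v={\rm sgn}\sum_{j\text{ child of }v}\omega_j\quad(v\text{ free}), \tag{9}$$

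with ${\rm sgn}\,0=0$.

This recursion is monotone. The warning at the root therefore lies between the values $\omega_R^-$ and $\omega_R^+$ produced by the all-minus and all-plus boundaries. As $R\to\infty$ these converge monotonically to limits $\omega^-\le\omega^+$, which satisfy (9). The pair $(\omega^-,\omega^+)$ has the same law as $(-\omega^+,-\omega^-)$.

We say that *uniqueness* holds if $\omega^-=\omega^+$ almost surely. This is equivalent to $\mathbb E\omega^+=0$.

If the couplings are independent of the labels, a gauge transformation fixing the root makes them all $+1$ and preserves the law of the labels. So the description above applies to the neighbourhoods in (P3). If $\omega_R^-=\omega_R^+=\pm1$, the root has this spin in every ground state of the whole graph. If $\omega_R^-=\omega_R^+=0$, the root can be flipped in every ground state by changing only spins at depth less than $R$. In the second case we call the root *locally soft*.

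**Lemma 5.** *Uniqueness implies $D_\theta=o(N)$ with high probability.*

*Proof.* Change the couplings from $-1$ to $+1$ one edge at a time, in random order. By (6), each step changes $\mathbb EU$ by $2\mathbb EK_{ij}$, computed without the edge.

At each end of the edge, let $\bar\omega$ be the common value of $\omega_R^\pm$ if they agree, and $0$ otherwise. If they agree at both ends and the two neighbourhoods are disjoint trees, then $K_{ij}=\bar\omega_i\bar\omega_j$. By (P3), the two factors are asymptotically independent and symmetric. Hence

$$|\mathbb EK_{ij}|\le2\,\mathbb P(\omega_R^-\ne\omega_R^+)+o(1).$$

Letting $R\to\infty$ gives $u(1)=u(-1)+o(N)$. Since $u_0(1)\le u(1)$, we get $D_\theta\le o(N)$. Part 1 supplies the other inequality. ∎

**Proof of part 3 for $r\ge4$, and of the asymptotics.** Put $\mu=\mathbb E\omega^+\ge0$. By (9),

$$2\mu=x\,\mathbb E\Big[{\rm sgn}\sum_j\omega_j^+-{\rm sgn}\sum_j(-\omega_j^+)\Big].$$

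Reverse the $r-1$ terms one at a time. If $Y$ is the sum of the other $r-2$ terms, one reversal contributes

$$\mu\,\mathbb E[{\rm sgn}(Y+1)-{\rm sgn}(Y-1)]=\mu\big[\mathbb P(Y\in\{0,1\})+\mathbb P(Y\in\{-1,0\})\big].$$

A number $K\sim{\rm Bin}(r-2,\theta)$ of those terms come from pinned children and are independent uniform signs. By parity, each of the two probabilities is at most $\mathbb Ep_K$. Thus

$$\mu\le x(r-1)\,\mathbb E[p_K]\,\mu.$$

For $\theta>\theta_r^+$ this forces $\mu=0$, and Lemma 5 applies.

Finally, $p_n\sim\sqrt{2/\pi n}$ gives $1-\theta_r^-\sim\sqrt{\pi/2r}$. In particular $\theta_r^+\to1$. Binomial concentration then gives $\mathbb Ep_K\sim\sqrt{2/\pi r}$ in (2), so $1-\theta_r^+$ has the same asymptotics. ∎

### 4.5 The exact threshold for cubic graphs

Let $r=3$ and $\theta>0$. Let $\alpha,\beta,\gamma$ be the probabilities that $\omega^+$ equals $1,-1,0$. Recursion (9) reads

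$$\alpha=\tfrac\theta2+x(\alpha^2+2\alpha\gamma),\qquad\beta=\tfrac\theta2+x(\beta^2+2\beta\gamma),\qquad\gamma=x(\gamma^2+2\alpha\beta). \tag{10}$$

If $\alpha>\beta$, subtracting the first two equations and then using the third gives

$$x(1+\gamma)=1,\qquad(\alpha-\beta)^2=1-4\gamma+\gamma^2. \tag{11}$$

This requires $\gamma=\theta/x<2-\sqrt3$, that is, $\theta<(3-\sqrt3)/6$. Uniqueness therefore holds for $\theta\ge\theta_3^+$, and Lemma 5 proves part 3.

Now let $0<\theta<\theta_3^-$. Equations (11) define a solution of (10) with $\alpha>\beta$. By monotonicity the law of $\omega^+$ dominates this solution, so it too has $\alpha>\beta$ and satisfies (11).

Put $Z=\mathbb P(\omega^-=\omega^+=0)$ and $C=\mathbb P(\omega^-=-1,\omega^+=1)$. By symmetry,

$$\alpha-\beta=\mathbb P(\omega^-=-1,\ \omega^+\ge0)=(\gamma-Z)+C.$$

We claim that $C>0$. If $C=0$, the pair $(\omega^-,\omega^+)$ equals $(-1,0)$ with positive probability, and likewise $(0,1)$. A free root with one child of each kind has the pair $(-1,1)$, a contradiction. Hence

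$$\alpha-\beta>\gamma-Z\ge0. \tag{12}$$

**Lemma 6.** *For $r=3$ and $0<\theta<\theta_3^-$ there are $a_1,\eta>0$ such that $2x\chi(a)\ge1+\eta-o(1)$ for all $a\le a_1$. For $\theta\le1/10$, both can be taken to be absolute constants.*

*Proof.* In the model $B_a$, let $\zeta$ be the fraction of unmatched half-edges that sit at soft vertices, and put $z=\mathbb E\zeta$.

In the definition of $\chi$, only one edge remains at $v$. The field $h$ is zero if the other end of this edge is soft in the graph without $v$, and is $\pm1$ otherwise. The fraction of unmatched half-edges at pinned vertices tends to $\theta$ in probability. By (P2), the conditioning on the first two neighbours is thus asymptotically irrelevant, and

$$\chi(a)=\tfrac12(1+z)+o(1). \tag{13}$$

To bound $z$, take a random unmatched half-edge, with vertex $v$. With probability $x-o(1)$, the vertex is free and has two neighbours $i,j$. Delete $v$. By (P2), $i$ and $j$ belong to two random unmatched half-edges of a cavity graph. The couplings $J_1,J_2$ to $v$ are within $O(a)$ of independent uniform signs. We use three observations about the graph without $v$.

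* Suppose $i$ and $j$ are both frozen, and $J_1S_i=-J_2S_j$ in the ground states. Then $v$ is soft when it is restored, because no other configuration can recover more than its energy gap. The sign condition has probability $1/2+O(a)$.
* Suppose $i$ and $j$ are both soft. Then two ground states carry opposite patterns on $(i,j)$. If $J_1S_i=J_2S_j$ for these patterns, then $v$ is soft. This again has probability $1/2+O(a)$.
* Suppose both are soft, their depth-$R$ neighbourhoods are disjoint, and one of them is locally soft. Then all four patterns occur in ground states, and $v$ is soft for all $J_1,J_2$.

Let $\zeta_0\le\zeta$ be the fraction of unmatched half-edges at locally soft vertices. The three observations give

$$z\ge x\,\mathbb E\Big[\tfrac12(1-\zeta)^2+\zeta^2-\tfrac12(\zeta-\zeta_0)^2\Big]-O(a)-o(1). \tag{14}$$

By (P3), $\zeta_0$ converges in probability to a constant. This constant is as close to $Z$ as we wish if we first take $R$ large and then $a$ small. Define

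$$f(y)=x\Big[\tfrac12(1-y)^2+y^2-\tfrac12(y-Z)^2\Big]-y .$$

The function $f$ is convex. For any $\epsilon>0$, Jensen's inequality and (14) therefore give $f(z)\le\epsilon+o(1)$ for all small enough $a$.

On the other hand, $f$ is decreasing on $[0,1/2]$, and $\gamma<1/2$. The last equation of (10), together with (12), gives

$$f(\gamma)=\frac x2\big[(\alpha-\beta)^2-(\gamma-Z)^2\big]>0 .$$

Taking $\epsilon$ small, we conclude that $z\ge\gamma+\eta'$ for some $\eta'>0$ and all large $N$. By (11) and (13), $2x\chi(a)\ge1+x\eta'-o(1)$.

For $\theta\le1/10$, use (14) with $\zeta_0$ replaced by $0$. The corresponding function $f$ has $f(1/4)\ge1/32$. So $z\ge1/4$ for $a$ below an absolute constant and $N$ large, and $2x\chi(a)\ge9/8-o(1)$. ∎

Lemma 6 takes the place of (8) in the proof of part 2. This completes the proof of the theorem.

## 5. Numerical values

The table lists the two thresholds for small degrees, rounded to three decimals. The relation fails for $0<\theta<\theta_r^-$ and holds for $\theta>\theta_r^+$.

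| $r$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\theta_r^-$ | 0.211 | 0.111 | 0.333 | 0.360 | 0.467 |
| $\theta_r^+$ | 0.211 | 0.477 | 0.531 | 0.569 | 0.599 |

## 6. Possible generalizations

Part 2 persists at low positive temperature $T$, since a free energy differs from the corresponding ground-state energy by at most $TN\ln2$. For small enough $T$, the balanced ferromagnet and the antiferromagnet with pins therefore have different free energies per spin. The theorem also holds if the numbers of pins of each sign are fixed at $\lfloor\theta N/2\rfloor$, because this alters only $O(\sqrt N)$ labels on average.

Two questions are left open. The first is whether, for every $r\ge4$ and $\theta>0$, the relation holds exactly when uniqueness does.

The second is the case $\theta=0$. Our lower bound on $D_\theta/N$ vanishes with $\theta$, so it does not refute (1). Nor does it contradict the homogeneity argument of [1], since pins make the vertices locally distinguishable. However, neither the response bound (8) nor the density of zero modes in Lemma 4 deteriorates as $\theta\to0$. The pins serve only to introduce a controlled bias. We regard this as heuristic support for the strict inequality conjectured in [8].

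## 7. Conclusion

The relation between maximum cut and bisection width is unstable under symmetric boundary conditions. For every $r\ge3$, a small positive density of random pins makes the bisection width smaller than $|E|-|MC|_\theta$ by a linear number of edges. The ferromagnet gains energy by favouring one side, and zero modes then equalize the two sides at no cost. The relation is restored when the pins determine the ground states locally. For cubic graphs this happens exactly at $\theta=(3-\sqrt3)/6$.
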